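\documentclass[10pt,letterpaper,twocolumn,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newcommand{\ep}{\epsilon}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PB}{P_{\mathrm{B}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimal Finite-Length Scaling on the Erasure Channel with
$O(n^{1.186})$ Decoding for Logarithmic-Weight LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-length scaling law tells how much rate a code of length $n$
gives up in order to reach a target error probability.
On the binary erasure channel, random linear codes lose only a bounded
number of bits relative to the best code, but they are expensive to
decode. The guarantees known for codes with fast decoders lose at least
order $\sqrt n$ bits.
In this paper, we construct, in deterministic polynomial time, binary
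LDPC codes with row and column weights $O(\log n)$.
For any fixed erasure probability, any fixed or polynomially small target
probability and all large $n$, their dimension is within three bits of
that of a hypothetical MDS code.
Maximum-likelihood decoding takes $O(n^{1.186})$ binary operations in the
worst case, using fast matrix multiplication, and encoding takes
$O(n\log^2 n)$.
The decoder passes affine subspaces of dimension $O(\sqrt{n\log n})$ along
a tree. For a fixed target probability, we show that this order of
dimension is necessary for every linear code with bounded loss that is
realized on a tree of maximum degree three.
\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes \cite{Gallager} achieve the capacity
of the binary erasure channel (BEC) under the peeling algorithm
\cite{Luby}.
Amraoui et al.\ \cite{AMRU} showed that, near the threshold $\ep^*$ of an
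ensemble, the waterfall of the block erasure probability has the form
$Q(\sqrt n(\ep^*-\ep)/\alpha)$.
The \textit{scaling parameter} $\alpha$ is determined by the covariance
evolution, which Nozaki, Kasai and Sakaniwa solved in closed form for
regular \cite{NKS} and irregular \cite{NKS2} ensembles.
For the $(3,6)$-regular ensemble, their solution gives
$\alpha\approx0.560$.
The fluctuation of the total number of erasures accounts for only
$\sqrt{\ep^*(1-\ep^*)}\approx 0.495$.

The purpose of such formulas is to find codes that are good at finite
length and cheap to decode.
The ideal is a code whose threshold is the Shannon limit and whose scaling
parameter comes from the number of erasures alone.
Equivalently, its dimension should be within $o(\sqrt n)$ bits of the
finite-length optimum \cite{PPV}.
Such a code is said to attain the channel dispersion.

The known guarantees for fast decoders stop short of this ideal.
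LT codes have overhead $O(\sqrt n\log^2 n)$ \cite{LT}.
Polar codes with large kernels lose $n^{1/2+\eta}$ bits for any fixed
$\eta>0$ \cite{FHMV}.
A loss of $n^{1/2+o(1)}$ bits was recently established for Reed--Muller
codes under maximum-likelihood (ML) decoding \cite{RM}.

An alternative is to solve the erasure equations by linear algebra.
Random matrices with logarithmic row weight have bounded expected rank
deficiency \cite{BKW}, and Wiedemann's algorithm \cite{Wiedemann} solves
the resulting systems in $n^{2+o(1)}$ operations.
Windowed codes \cite{SB} use a band of width about $\sqrt n$.
Raptor codes with inactivation decoding \cite{Raptor} are designed to carry
about $\sqrt n$ unknowns through the peeling algorithm.
Both of these decoders process order $n$ vectors of length about
$\sqrt n$, which costs at least order $n^{3/2}$ binary operations.
To our knowledge, no binary code attaining the dispersion was known to be
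decodable in $n^{3/2-\Omega(1)}$ operations.

In this paper, we give explicit LDPC codes of logarithmic weight which, for
large $n$, lose at most three bits and are decoded in $O(n^{1.186})$
operations.
The exponent can be any number above $\omega/2$, where $\omega$ is the
exponent of matrix multiplication.
The decoder is an exact ML decoder and is not the peeling algorithm.
The construction follows one rule: at every scale, the number of checks
that join a group of bits to the rest of the code is a little larger than
the standard deviation of the number of erasures in the group.

Several ingredients are borrowed.
The decoder is a form of nested dissection \cite{LRT,AY}, written as
message passing on a cycle-free graph \cite{Forney} with subspace messages
\cite{RU}.
Gullans et al.\ \cite{Gullans} compared erasure fluctuations with boundary
sizes in a heuristic and numerical study of quantum codes, and found
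square-root boundaries to be the marginal case.
Our flow in Lemma~\ref{lem_flow} is modeled on the dyadic transport scheme
of \cite{AKT}.
Exhaustive search for components of logarithmic length is familiar from
concatenated codes.

\section{Finite-Length Limits \cite{PPV}}
This section fixes the notation and recalls the benchmark.

A word of length $n$ is sent over the BEC with erasure probability
$\ep\in(0,1)$.
Let $N$ be the number of received bits, and put $\pi(j):=\Pr[N=j]$.
For a linear code, the \textit{block erasure probability} $\PB$ is the
probability that the received bits do not determine the codeword.
This happens exactly when some nonzero codeword is supported on the erased
positions.

A code of dimension at least $k$ satisfies
\begin{equation}
 \PB\ge \Pr[N<k], \label{eq_singleton}
\end{equation}
and an MDS code of dimension $k$ would give equality.
For a target $P\in(0,1)$, define
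\begin{equation}
 k^*:=\max\{k:\Pr[N<k]\le P\}. \notag
\end{equation}
No linear code with $\PB\le P$ has dimension above $k^*$.
For fixed $\ep$ and $P$, the Berry--Esseen theorem gives
\begin{equation}
 k^*=n(1-\ep)-\sqrt{n\ep(1-\ep)}\,Q^{-1}(P)+O(1), \label{eq_normal}
\end{equation}
where $Q$ is the Gaussian tail function.
An arbitrary code with $2^k$ words, under an arbitrary decoder, has average
error probability at least
\begin{equation}
 \sum_{j<k}\pi(j)\,(1-2^{j-k}) \label{eq_ppv}
\end{equation}
by \cite[Theorem 38]{PPV}.

We count operations over $\F$.
Fix $\tau>2$ such that products, ranks, kernels and solutions of linear
systems can be computed in $O(d^\tau)$ operations for binary matrices with
at most $d$ rows and columns.
Gaussian elimination gives $\tau=3$.
Every $\tau>\omega$ is admissible \cite{IMH}, and $\omega<2.3714$
\cite{ADVXXZ}.

\section{LDPC Codes with Optimal Scaling}
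The main result is the following theorem.
The codes are defined in Section~\ref{sec_con} and analyzed in
Section~\ref{sec_proof}.

\begin{theorem}\label{thm_main}\upshape
Fix $\rho\in(0,1/2)$ and $r\ge1$.
For all sufficiently large $n$ and every integer
$k\in[\rho n,(1-\rho)n]$, a deterministic algorithm constructs, in time
polynomial in $n$, an $(n-k)\times n$ binary parity-check matrix $H$ with
the following properties.
\begin{enumerate}
\item Every row and every column has weight $O(\log n)$.
\item Let $0\le t\le n-k$. A uniformly random set of $k+t$ received
 positions fails to determine the codeword with probability at most
 \begin{equation}
  2^{-t}+n^{-r}. \label{eq_main}
 \end{equation}
\item For every erasure pattern, ML decoding takes
 $O((n\log n)^{\tau/2})$ operations. In particular, $O(n^{1.186})$
 operations suffice.
\item Systematic encoding takes $O(n\log^2n)$ operations, using matrices
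 computed during the construction.
\end{enumerate}
The implied constants and the degree of the polynomial depend only on
$\rho$, $r$ and $\tau$.
\end{theorem}

The term $2^{-t}$ is the usual bound for a dense random parity-check
matrix.
Averaging (\ref{eq_main}) over $N$, we see that one and the same code
satisfies, for every $\ep$,
\begin{equation}
 \PB\le\Pr[N<k]+\sum_{t\ge0}2^{-t}\pi(k+t)+n^{-r}. \label{eq_PB}
\end{equation}

\subsection{Scaling Parameter $\alpha$}
Fix $R\in(0,1)$ and a real number $z$.
Put $k=\lfloor Rn\rfloor$, $\ep^*=1-R$ and $\ep=\ep^*-z/\sqrt n$.
We have $\max_j\pi(j)=O(n^{-1/2})$.
Hence (\ref{eq_singleton}), (\ref{eq_PB}) and the Berry--Esseen theorem
give
\begin{equation}
 \PB=Q(z/\alpha)+O(n^{-1/2}),\quad
 \alpha=\sqrt{\ep^*(1-\ep^*)}. \notag
\end{equation}
Thus the threshold is the Shannon limit, and the graph contributes nothing
to $\alpha$.
There is also no threshold shift of order $n^{-2/3}$, in contrast with the
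refined scaling law proposed in \cite{AMRU} for the peeling algorithm.

\subsection{Loss in Dimension}
\begin{corollary}\label{cor_three}\upshape
Fix $\ep\in(0,1)$ and $s>0$, and let $n$ be sufficiently large.
For every $P\in[n^{-s},1-n^{-s}]$, the code of Theorem~\ref{thm_main} with
$k=k^*-3$ and $r=s+2$ has $\PB\le P$.
No code with $2^{k^*+3}$ words, linear or not, has average error
probability at most $P$.
\end{corollary}
\begin{proof}
Both $\Pr[N\le k^*]$ and $\Pr[N\ge k^*]$ are at least $n^{-s}$.
Hence $k^*=n(1-\ep)+O(\sqrt{n\log n})$, and Theorem~\ref{thm_main} applies
with $\rho=\min\{\ep,1-\ep\}/2$.
Since $\pi$ is unimodal, $\pi(k^*)$ is the largest term of one of these two
tails.
So $\pi(k^*)\ge n^{-s}/(n+1)$, and $n^{-r}=o(\pi(k^*))$.

The ratio $\pi(j+1)/\pi(j)$ decreases in $j$ and equals $1+o(1)$ for
$j=k^*+O(1)$.
Therefore the sum in (\ref{eq_PB}) is at most $(2+o(1))\pi(k^*)$, while
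\begin{equation}
 \Pr[N<k^*-3]\le P-(3-o(1))\pi(k^*). \notag
\end{equation}
This proves the first claim.
By the same ratio estimate, (\ref{eq_ppv}) with $k=k^*+3$ is at least
\begin{equation}
 \Pr[N\le k^*]+(2-o(1))\pi(k^*)-(1+o(1))\pi(k^*), \notag
\end{equation}
which exceeds $P$.
\end{proof}

\subsection{Construction}\label{sec_con}
The bits are divided into short \textit{cells}.
A check is either \textit{private} to one cell, or is a \textit{link}
shared by two cells.
We first describe what is needed inside a cell.

Let $A$ be a $p\times\beta$ matrix and let $B$ be a $D\times\beta$ matrix.
For $\sigma\in\F^D$, let $Z(e,\sigma)$ be the expected number of nonzero
$c\in\F^\beta$ that satisfy $Ac=0$ and $Bc=\sigma$ and are supported in a
uniformly random set of $e$ positions.

\begin{lemma}\label{lem_local}\upshape
For every $\rho\in(0,1/2)$ there are $\eta\in(0,\rho/2]$ and $\beta_0$ with
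the following property.
Let $\beta\ge\beta_0$, $\mu\in[\rho,1-\rho]$,
$|p-\mu\beta|\le\eta\beta$ and $D\le\eta\beta$.
Then one can find $A$ and $B$, deterministically in time $2^{O(\beta)}$,
such that
\begin{equation}
 Z(e,\sigma)\le(1+2^{-\eta\beta})\,2^{e-p-D} \label{eq_local}
\end{equation}
for every $\sigma$ and every $e$ with $|e-\mu\beta|\le\eta\beta$.
\end{lemma}

\subsubsection{Cells}
Put $m:=n-k$, $\mu:=m/n$ and
\begin{equation}
 L:=\lceil(r+2)\log_2n\rceil,\qquad K:=(60/\eta)^2. \notag
\end{equation}
Choose $h$ so that $b:=n/2^h$ lies in $[KL,2KL)$.
Divide the positions into cells $0,1,\dots,2^h-1$ of sizes
$b_i\in\{\lfloor b\rfloor,\lceil b\rceil\}$.

The cells are the leaves of a complete binary tree.
A \textit{node} $v$ of height $j$ is a dyadic interval of $2^j$ cells.
Its halves are denoted by $v0$ and $v1$.
We write $b_v:=\sum_{i\in v}b_i$ and
\begin{equation}
 a_j:=\sqrt{2^jbL}. \notag
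\end{equation}
Note that $h\le L\le a_0$ and $a_h=\sqrt{nL}$.
Since $a_0\le b/\sqrt K$ and $b\le 2b_i$, we also have
\begin{equation}
 30a_0\le\eta b_i. \label{eq_small}
\end{equation}

\subsubsection{Links}
There are two kinds of links.
\begin{itemize}
\item Any two consecutive cells are joined by $2L$ \textit{chain links}.
\item Each node of height $j\ge1$ has $g_j:=\lceil4a_j\rceil$
 \textit{tree links}. Number the cells in each of its halves from $0$.
 For $0\le\ell<g_j$, link $\ell$ joins the two cells with number
 $\lfloor\ell2^{j-1}/g_j\rfloor$.
\end{itemize}
The tree links are evenly spread in the following sense.
Take $q$ consecutive cells in one half of a node of height $j$.
The number of links of that node which end in these cells is
\begin{equation}
 \lfloor qg_j/2^{j-1}\rfloor\quad\text{or}\quad
 \lceil qg_j/2^{j-1}\rceil. \label{eq_spread}
\end{equation}

Let $d_v$ be the number of links with exactly one end in $v$.
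Each of them is a chain link or a tree link of a strict ancestor of $v$.
If $v$ has height $j$, then (\ref{eq_spread}) gives
\begin{align}
 d_v&\le4L+\sum_{j'=j+1}^{h}\bigl\{(4a_{j'}+1)2^{j-j'+1}+1\bigr\}\notag\\
 &\le 5L+2+8a_j\sum_{q\ge1}2^{-q/2}\le30a_j. \label{eq_cut}
\end{align}
In particular, the number $D_i$ of links at cell $i$ is at most $30a_0$.

\subsubsection{Checks}
Put $Y_{-1}:=0$ and $Y_i:=\sum_{i'\le i}(\mu b_{i'}-D_{i'}/2)$.
Cell $i$ receives
\begin{equation}
 p_i:=\lfloor Y_i\rfloor-\lfloor Y_{i-1}\rfloor \notag
\end{equation}
private checks.
Let $m_i:=p_i+D_i/2$, so that each link is charged equally to its two ends.
The last $Y_i$ is an integer, namely $m$ minus the number of links.
Hence
\begin{equation}
 \sum_im_i=m,\qquad
 \Bigl|\sum_{i\in v}m_i-\mu b_v\Bigr|\le1 \label{eq_round}
\end{equation}
for every node $v$.

By (\ref{eq_small}), we have $D_i\le\eta b_i$ and
$|p_i-\mu b_i|\le15a_0+1\le\eta b_i$.
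In particular $p_i>0$.
Take $A_i$ and $B_i$ from Lemma~\ref{lem_local} with
$(\beta,p,D)=(b_i,p_i,D_i)$, and index the rows of $B_i$ by the links at
cell $i$.
Write $c_i$ for the part of a word $c$ in cell $i$.
The rows of $H$ are the equations
\begin{align}
 A_ic_i&=0 &&\text{for each cell $i$,}\notag\\
 (B_ic_i)_\ell+(B_{i'}c_{i'})_\ell&=0
   &&\text{for each link $\ell$ joining $i,i'$.}\notag
\end{align}
There are exactly $m$ rows.
Row weights are at most $2\lceil b\rceil$, and the columns of cell $i$ have
weight at most $p_i+D_i\le b_i$.
Since $b=O(\log n)$, property 1 holds and the construction takes
polynomial time.

\subsection{Proof of Theorem \ref{thm_main}}\label{sec_proof}

\subsubsection{Proof for a single cell}
We prove Lemma~\ref{lem_local}.
Choose $\zeta\in(0,1/2)$ whose binary entropy is at most $\rho/4$.
Define $\kappa>0$ by $2^{-\kappa}=(1-\rho/2)^\zeta$, and put
$\eta:=\min\{\rho/2,\kappa/7\}$.
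Then $p\ge\rho\beta/2$ and $p+D\le\beta$.

Identify $\F^\beta$ with the field of $2^\beta$ elements, and draw
$\xi_1,\xi_2$ from it independently and uniformly.
Let $(Ac,Bc)$ be the first $p+D$ coordinates of $\xi_1c+\xi_2c^2$.
This map is $\F$-linear.
For distinct nonzero $c,c'$, the determinant $cc'(c+c')$ is nonzero.
So the values of the map at nonzero words are uniform and pairwise
independent.

Call a word \textit{light} if its weight is at most $\zeta\beta$.
The probability that $Ac=0$ for some nonzero light word is at most
$2^{\rho\beta/4-p}\le2^{-\rho\beta/4}$.

Fix $e$ and $\sigma$.
Let $w(c)$ be the probability that a random set of $e$ positions contains
the support of $c$.
Then $\sum_cw(c)=2^e$.
If $c$ is not light, then
\begin{equation}
 w(c)\le(e/\beta)^{\zeta\beta}\le(1-\rho/2)^{\zeta\beta}
 =2^{-\kappa\beta}. \notag
\end{equation}
Let $Z'$ be the sum of $w(c)$ over the words $c$ that are not light and
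satisfy $(Ac,Bc)=(0,\sigma)$.
Put $\nu:=2^{e-p-D}$, so that $\nu\ge2^{-3\eta\beta}$.
By pairwise independence,
\begin{equation}
 \mathbb{E}[Z']\le\nu,\qquad
 \mathrm{Var}[Z']\le2^{-\kappa\beta}\nu. \notag
\end{equation}
Chebyshev's inequality gives
\begin{equation}
 \Pr[Z'>(1+2^{-\eta\beta})\nu]\le2^{-(\kappa-5\eta)\beta}
 \le2^{-2\eta\beta}. \notag
\end{equation}

There are at most $(\beta+1)2^{\eta\beta}$ pairs $(e,\sigma)$.
If the kernel of $A$ contains no nonzero light word, then
$Z(e,\sigma)=Z'$.
Hence (\ref{eq_local}) holds for all pairs, except with probability at most
$2^{-\rho\beta/4}+(\beta+1)2^{-\eta\beta}$.
This is less than $1$ for large $\beta$.
Building the field, trying all $(\xi_1,\xi_2)$ and computing every
$Z(e,\sigma)$ takes time $2^{O(\beta)}$.
This proves Lemma~\ref{lem_local}.

\subsubsection{Proof for sets of cells}
The next lemma turns bounds on dyadic intervals into a bound on every set
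of cells.
For such a set $U$, let $T(U)$ be the number of tree links with exactly one
end in $U$.

\begin{lemma}\label{lem_flow}\upshape
Let $x_i$ be real numbers with $\sum_ix_i=0$, and put
$x_v:=\sum_{i\in v}x_i$.
Suppose that $|x_v|\le2a_j$ for every $j$ and every node $v$ of height $j$.
Then $\sum_{i\in U}x_i\le T(U)/2$ for every set $U$ of cells.
\end{lemma}
\begin{proof}
We construct a flow on the tree links, starting at the root.
All links of a node $v$ carry the same amount $\phi_v$ from $v0$ to $v1$,
with $|\phi_v|\le1/2$.
We maintain the following invariant: the net flow out of $v$ along the
links of its strict ancestors is $x_v$.
This holds at the root.

Suppose that it holds at a node $v$ of height $j\ge1$.
Let $y_0$ and $y_1$ be the net flows out of $v0$ and $v1$ along the links
of the strict ancestors of $v$.
Then $y_0+y_1=x_v$.
The node $v$ lies in one half of each such ancestor.
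By (\ref{eq_spread}), the numbers of links of that ancestor ending in $v0$
and in $v1$ differ by at most one.
Hence $|y_0-y_1|\le h/2$.
Define $\phi_v$ by
\begin{equation}
 g_j\phi_v:=x_{v0}-y_0=\frac{x_{v0}-x_{v1}}2-\frac{y_0-y_1}2. \notag
\end{equation}
Then the invariant holds at $v0$ and $v1$, and
\begin{equation}
 |g_j\phi_v|\le2a_{j-1}+h/4\le2a_j\le g_j/2. \notag
\end{equation}

At the end, the net flow out of cell $i$ is $x_i$.
So $\sum_{i\in U}x_i$ is the net flow through the $T(U)$ tree links leaving
$U$, each of which carries at most $1/2$.
\end{proof}

\subsubsection{Proof for the erasure probability}
Assume first that $t\le L$.
The erased set is a uniformly random set of $m-t$ positions.
Let $E_i$ and $E_v$ be the numbers of erasures in cell $i$ and in node $v$.
Call these counts \textit{balanced} if
\begin{equation}
 |E_v-(m-t)b_v/n|\le a_j \notag
\end{equation}
for every $j$ and every node $v$ of height $j$.

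We have $b_v\le2^{j+1}b$.
By Hoeffding's inequality for sampling without replacement
\cite{Hoeffding}, a given node violates this condition with probability at
most $2\exp(-2a_j^2/b_v)\le2\exp(-L)$.
There are at most $n$ nodes, so
\begin{equation}
 \Pr[\text{not balanced}]\le2n2^{-L}. \label{eq_bal}
\end{equation}

Now condition on balanced counts $(E_i)$.
The erased sets in different cells are then independent and uniform.
For large $n$ we have $tb_i/n\le1$.
Thus (\ref{eq_small}) gives $|E_i-\mu b_i|\le\eta b_i$ and $L\le\eta b_i$.
So (\ref{eq_local}) applies in every cell, with a factor of at most
$1+2^{-L}$.

Fix a nonempty set $U$ of cells.
Let $X_U$ be the number of codewords that are supported on the erased set
and are nonzero in exactly the cells of $U$.
Let $I(U)$ be the number of links with both ends in $U$.
Let $J(U)$ be the number of pairs of consecutive cells of which exactly one
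is in $U$.
Counting the ends of links gives
\begin{equation}
 \sum_{i\in U}D_i=2I(U)+T(U)+2LJ(U). \label{eq_ends}
\end{equation}

For a word counted by $X_U$, the two ends of a link inside $U$ contribute
the same value to that check.
On a link leaving $U$, the end in $U$ contributes zero.
There are $2^{I(U)}$ choices of these values.
For each choice, the number of words is a product of independent counts,
one for each cell of $U$.
By (\ref{eq_local}) and (\ref{eq_ends}),
\begin{align}
 \mathbb{E}[X_U]
 &\le2^{I(U)}\prod_{i\in U}(1+2^{-L})2^{E_i-p_i-D_i}\notag\\
 &\le(1+2n2^{-L})\,2^{\Psi(U)}, \label{eq_XU}
\end{align}
where
\begin{equation}
 \Psi(U):=\sum_{i\in U}(E_i-m_i)-\frac{T(U)}2-LJ(U). \notag
\end{equation}

If $U$ contains every cell, then $\Psi(U)=-t$.
For the other sets, put $x_i:=E_i-m_i+tb_i/n$.
By (\ref{eq_round}) and balance, $\sum_ix_i=0$ and
$|x_v|\le a_j+1\le2a_j$.
Since $E_i-m_i\le x_i$, Lemma~\ref{lem_flow} gives
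\begin{equation}
 \Psi(U)\le-LJ(U). \notag
\end{equation}
A set of cells is determined by whether it contains cell $0$ and by the
consecutive pairs that it separates.
Summing over nonempty proper sets, we get
\begin{equation}
 \sum_U2^{-LJ(U)}=2\bigl\{(1+2^{-L})^{2^h-1}-1\bigr\}\le4n2^{-L}. \notag
\end{equation}
By (\ref{eq_XU}), the conditional expected number of nonzero codewords
supported on the erased set is at most
\begin{equation}
 (1+2n2^{-L})(2^{-t}+4n2^{-L})\le2^{-t}+10n2^{-L}. \notag
\end{equation}

Markov's inequality and (\ref{eq_bal}) now bound the failure probability by
$2^{-t}+12n2^{-L}$.
The failure probability does not increase with $t$, so for $t>L$ it is at
most $13n2^{-L}$.
Since $13n2^{-L}\le n^{-r}$ for $n\ge13$, we obtain (\ref{eq_main}).

\subsubsection{Proof for decoding}
Fix any erasure pattern.
An assignment to the bits of a node $v$ is \textit{admissible} if it agrees
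with the received bits and satisfies all checks that lie inside $v$.
The admissible assignments form an affine space.
It is nonempty, because it contains the restriction of the transmitted
word.

The \textit{state} of an assignment is the vector of its contributions to
the $d_v$ links leaving $v$.
Suppose that two distinct admissible assignments have the same state.
Their difference, extended by zeros, is a nonzero codeword supported on the
erased set.
In that case the received bits do not determine the codeword.

The decoder works from the cells to the root.
At each node it parametrizes the admissible assignments, affinely and
bijectively, by a vector $u_v$.
It sends to the parent only the map
\begin{equation}
 u_v\longmapsto s_v+W_vu_v \notag
\end{equation}
that gives the state.
If $W_v$ has a nonzero kernel, the decoder declares failure, which is
correct by the preceding paragraph.
Otherwise $u_v$ has at most $d_v$ coordinates.

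At a cell, the message is found by solving a system of size $O(b)$.
At a node $v$ of height $j\ge1$, a pair $(u_{v0},u_{v1})$ is admissible
exactly when the two states agree on the links joining $v0$ and $v1$.
Solving these equations gives
\begin{equation}
 (u_{v0},u_{v1})=f_v+F_vu_v,\quad F_v\text{ injective}. \label{eq_down}
\end{equation}
Every link leaving $v$ leaves exactly one of its halves.
So $s_v$ and $W_v$ are obtained by substituting (\ref{eq_down}) into the
two incoming messages.
By (\ref{eq_cut}), all these matrices have $O(a_j)$ rows and columns.

No link leaves the root.
Hence the root passes the kernel test exactly when the codeword is unique.
The decoder then applies (\ref{eq_down}) from the root downwards and reads
off the bits in each cell.
This is exact ML decoding.

There are $2^{h-j}$ nodes of height $j$.
Since $\tau>2$, the number of operations is of order
\begin{align}
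 2^hb^\tau+\sum_{j=1}^h2^{h-j}a_j^\tau
 &\le nb^{\tau-1}+a_h^\tau\sum_{q\ge0}2^{-q(\tau/2-1)}\notag\\
 &=O\bigl((n\log n)^{\tau/2}\bigr). \notag
\end{align}
With $\tau=2.3714$, this is $O(n^{1.186})$.

\subsubsection{Proof for encoding}
During the construction, choose a set of columns of $H$ that is a basis of
its column space.
Every assignment to the remaining positions, of which there are at least
$k$, extends to a unique codeword.
To encode, we decode with the basis positions erased.

This erasure pattern is fixed, so all $W_v$ and $F_v$ can be stored.
The offsets at a cell are fixed linear functions of its information bits.
The offsets $s_v$ and $f_v$ at any other node are fixed linear functions of
$s_{v0}$ and $s_{v1}$.
We store these functions as well.
Only matrix-vector products remain, and their cost is of order
\begin{equation}
 2^hb^2+\sum_{j=1}^h2^{h-j}a_j^2=nb+hnL=O(n\log^2n). \notag
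\end{equation}
This completes the proof of Theorem~\ref{thm_main}.

\section{Relationship to State Complexity}
The decoding cost comes from the messages near the root, whose dimension is
$O(\sqrt{n\log n})$.
We now ask whether another linear code or another tree could use smaller
messages.

Consider a linear code of dimension $k$ and a set $S$ of positions.
Let $k_S$ be the dimension of the subcode supported on $S$, and put
\begin{equation}
 \lambda(S):=k-k_S-k_{S^c},\qquad
 \lambda:=\min_{n/3\le|S|\le2n/3}\lambda(S). \notag
\end{equation}
In a linear realization of the code on a tree, an edge that separates $S$
from $S^c$ carries a state of dimension at least $\lambda(S)$
\cite{Forney}.
Suppose that the tree has maximum degree three and that its leaves are the
$n$ positions.
Then some edge has at least $n/3$ leaves on each side, so some state has
dimension at least $\lambda$.

\begin{theorem}\label{thm_state}\upshape
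Fix $\ep,P\in(0,1)$.
Consider any sequence of binary linear codes of length $n\to\infty$ and
dimension $k$ with $\PB\le P$.
\begin{enumerate}
\item If $k^*-k=o(\sqrt n)$, then $\lambda/\sqrt n\to\infty$.
\item If $k^*-k=O(n^\gamma)$ with $0\le\gamma<1/2$, then
 \begin{equation}
  \lambda\ge\Bigl(\frac43-o(1)\Bigr)
  \sqrt{\Bigl(\frac12-\gamma\Bigr)\ep(1-\ep)\,n\ln n}. \notag
 \end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{eq_singleton}) and (\ref{eq_normal}), we have $k\le k^*$ and
$k=n(1-\ep)+O(\sqrt n)$.
Since $P<\Pr[N\le k^*]$,
\begin{equation}
 \PB-\Pr[N<k]=O\bigl((k^*-k+1)/\sqrt n\bigr). \label{eq_excess}
\end{equation}

Suppose that $\lambda(S)\le\Delta$ for a set $S$ with
$\theta:=|S|/n\in[1/3,2/3]$.
Then $k_S+k_{S^c}\ge k-\Delta$.
Exchanging $S$ and $S^c$ if necessary, we may assume that
$k_S\ge\theta k-\Delta/2$.
Let $N_1$ and $N_2$ be the numbers of received bits in $S$ and in $S^c$.
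They are independent binomial variables.
Consider the event
\begin{align}
 \theta k-\Delta/2-N_1&\in(0,\sqrt n\,],\notag\\
 N_2-(1-\theta)k-\Delta/2&\in(\sqrt n,2\sqrt n\,]. \notag
\end{align}
On this event $N_1<k_S$, so decoding fails, although $N\ge k$.
Its probability is therefore at most the left side of (\ref{eq_excess}).

If $\Delta=c\sqrt n$ for a fixed $c>0$, the central limit theorem bounds
this probability away from zero.
This proves the first claim.

If $\Delta=c\sqrt{\ep(1-\ep)n\ln n}$, the local de Moivre--Laplace theorem
shows that the probability is
\begin{equation}
 n^{-\frac{c^2}{8\theta}-\frac{c^2}{8(1-\theta)}+o(1)}
 \ge n^{-9c^2/16+o(1)}. \notag
\end{equation}
For large $n$, this contradicts (\ref{eq_excess}) whenever
$9c^2/16<1/2-\gamma$.
This proves the second claim.
\end{proof}

For fixed $\ep$ and $P$, a loss of $O(1)$ bits thus forces states of
dimension $\Omega(\sqrt{n\log n})$.
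By (\ref{eq_cut}), the decoder of Theorem~\ref{thm_main} meets this bound
up to a constant factor.
Theorem~\ref{thm_state} also explains the exponent $3/2$ for decoders that
sweep the positions in a fixed order.
About $n/3$ cuts of a trellis have $n/3\le|S|\le2n/3$.
So, for a linear code that attains the dispersion, the state dimensions of
a trellis add up to more than any constant times $n^{3/2}$.
These are bounds on realizations, and not on the running time of arbitrary
algorithms.

\section{Conclusion and Future Work}
We have constructed LDPC codes of logarithmic weight that come within three
bits of the MDS bound on the BEC at all sufficiently large lengths, for
fixed or polynomially small target probabilities.
They are decoded in $O(n^{1.186})$ operations.

The result is asymptotic, and neither its constants nor the degree of the
construction time have been optimized.
With Gaussian elimination in place of fast matrix multiplication, decoding
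takes $O((n\log n)^{3/2})$ operations.
If $\omega=2$, the exponent can be taken arbitrarily close to $1$.
We do not know whether binary codes can attain the dispersion with
quasi-linear worst-case decoding time without this hypothesis.

\begin{thebibliography}{99}
\bibitem{Gallager}
R.~G. Gallager, \textit{Low-Density Parity-Check Codes}, MIT Press, 1963.

\bibitem{Luby}
M.~Luby, M.~Mitzenmacher, A.~Shokrollahi, and D.~Spielman,
``Efficient erasure correcting codes,''
\textit{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

\bibitem{AMRU}
A.~Amraoui, A.~Montanari, T.~Richardson, and R.~Urbanke,
``Finite-length scaling for iteratively decoded LDPC ensembles,''
\textit{IEEE Trans. Inf. Theory}, vol.~55, no.~2, 2009.

\bibitem{NKS}
T.~Nozaki, K.~Kasai, and K.~Sakaniwa,
``Analytical solution of covariance evolution for regular LDPC codes,''
arXiv preprint, Jan. 2009.

\bibitem{NKS2}
T.~Nozaki, K.~Kasai, and K.~Sakaniwa,
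``Analytical solution of covariance evolution for irregular LDPC codes,''
\textit{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u,
``Channel coding rate in the finite blocklength regime,''
\textit{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.

\bibitem{LT}
M.~Luby, ``LT codes,'' in Proc. IEEE FOCS, 2002.

\bibitem{FHMV}
A.~Fazeli, H.~Hassani, M.~Mondelli, and A.~Vardy,
``Binary linear codes with optimal scaling: Polar codes with large
kernels,'' \textit{IEEE Trans. Inf. Theory}, vol.~67, no.~9, 2021.

\bibitem{RM}
``Optimal finite-length scaling for Reed--Muller codes on the BEC,''
arXiv:2612.22719, 2026.

\bibitem{BKW}
J.~Bl\"omer, R.~Karp, and E.~Welzl,
``The rank of sparse random matrices over finite fields,''
\textit{Random Structures \& Algorithms}, vol.~10, no.~4, 1997.

\bibitem{Wiedemann}
D.~Wiedemann, ``Solving sparse linear equations over finite fields,''
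\textit{IEEE Trans. Inf. Theory}, vol.~32, no.~1, 1986.

\bibitem{SB}
C.~Studholme and I.~F. Blake, ``Windowed erasure codes,''
in Proc. IEEE ISIT, 2006.

\bibitem{Raptor}
A.~Shokrollahi and M.~Luby, ``Raptor codes,''
\textit{Foundations and Trends in Communications and Information Theory},
vol.~6, no.~3--4, 2011.

\bibitem{LRT}
R.~J. Lipton, D.~J. Rose, and R.~E. Tarjan,
``Generalized nested dissection,''
\textit{SIAM J. Numer. Anal.}, vol.~16, no.~2, 1979.

\bibitem{AY}
N.~Alon and R.~Yuster,
``Matrix sparsification and nested dissection over arbitrary fields,''
\textit{J. ACM}, vol.~60, no.~4, 2013.

\bibitem{Forney}
G.~D. Forney, Jr., ``Codes on graphs: Normal realizations,''
\textit{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.

\bibitem{RU}
V.~Rathi and R.~Urbanke,
``Density evolution, thresholds and the stability condition for non-binary
LDPC codes,'' arXiv:cs/0511100, 2005.

\bibitem{Gullans}
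M.~J. Gullans, S.~Krastanov, D.~A. Huse, L.~Jiang, and S.~T. Flammia,
``Quantum coding with low-depth random circuits,''
\textit{Phys. Rev. X}, vol.~11, 031066, 2021.

\bibitem{AKT}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady, ``On optimal matchings,''
\textit{Combinatorica}, vol.~4, no.~4, 1984.

\bibitem{IMH}
O.~H. Ibarra, S.~Moran, and R.~Hui,
``A generalization of the fast LUP matrix decomposition algorithm and
applications,'' \textit{J. Algorithms}, vol.~3, no.~1, 1982.

\bibitem{ADVXXZ}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou,
``More asymmetry yields faster matrix multiplication,''
in Proc. ACM-SIAM SODA, 2025.

\bibitem{Hoeffding}
W.~Hoeffding,
``Probability inequalities for sums of bounded random variables,''
\textit{J. Amer. Statist. Assoc.}, vol.~58, no.~301, 1963.
\end{thebibliography}
\end{document}
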